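\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\title{The Storage--Fidelity Frontier of Expander Sparse Autoencoders:\\ A Sharp Asymptotic Law for Gaussian Features}
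\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Expander sparse autoencoder (SAE) reconstructs an activation in $\R^m$ from $k$ of its $n$ decoder columns, each confined to $d$ random coordinates. Existing theory shows when its codes are unique, but leaves open how well it can reconstruct and what its latents then represent. We answer both questions to leading order for activations that superpose $s$ out of $N$ Gaussian feature directions. We assume $1\ll k=O(s)$, $s=n^{o(1)}$, $N\le n^{O(1)}$, $d=\Theta(s\log n)=o(m)$ and zero biases. The features may be correlated, provided large sets of them rarely fire together.
When $kd=o(m)$, we find an explicit formula for the best reconstruction over all decoders with flat columns and all encoders, and we show that a tied TopK encoder attains it. Flatness is unnecessary when $m/d$ is superpolynomial in $s$.
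For uniformly distributed features the formula has sharp phase transitions. At $n=N$ and $k=s$, the optimum explains $(1+o(1))\max\{d,\,2k\log(n/k)\}$ of the $m$ units of variance. Below the crossing point the untrained mask is already optimal. Above it, almost all active latents of every near-optimal flat decoder match single features on their supports. Wider dictionaries have further phases, in which latents match sums of features.
For uniform features and $m/d=n^{o(1)}$, we also prove that random supports can explain more variance than any decoder on clustered supports with the same storage, by a factor approaching two. This comparison needs neither flatness nor $kd=o(m)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

According to the superposition hypothesis, a neural activation is a sparse combination of many feature directions \citep{elhage}. Sparse autoencoders (SAEs) try to find these directions by minimising reconstruction error under a sparsity constraint \citep{gao}. Their decoders are expensive to store, and \citet{ms} proposed to shrink them by confining each of the $n$ columns to $d$ random coordinates out of $m$. The resulting \emph{Expander SAEs} keep much of their fidelity on language models at very small $d$. In those experiments, the latents found at small $d$ differ from the latents of dense SAEs, and random supports outperform clustered supports at large $d$.

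The theory in \citet{ms} concerns activations that are exactly sparse in the masked decoder itself. A network has no reason to align its features with a mask drawn by the analyst. When the features are dense, no column can equal a feature, and three questions remain. What is the best possible fidelity at a given $d$? Does reaching it require learning the features? Why should the arrangement of the supports matter?

We answer these questions for Gaussian feature directions, in the asymptotic regime of Section~\ref{sec:background}. A column can correlate with an activation because it stores some of the active features, or because the other features happen to point its way on its support. Both events are rare, and a dictionary of width $n$ can afford about $\log n$ nats of rarity in total. We show that the best division of this budget determines the optimum. Our contributions are as follows.

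\begin{itemize}
\item \textbf{The frontier.} For $kd=o(m)$, we determine to leading order the best reconstruction over all flat decoders and all encoders, for any feature statistics in which large sets rarely co-occur. A tied TopK encoder attains it. If $m/d$ is superpolynomial in the number of active features, the result covers all decoders (Theorem~\ref{thm:law}).

\item \textbf{Thresholds for feature learning.} For uniform features in the same regime, we locate the degrees at which near-optimal flat decoders pass from storing no feature per column to storing one, two, and so on (Theorem~\ref{thm:phases}).

\item \textbf{The value of support diversity.} For uniform features and $n^{o(1)}$ clusters, we prove that random supports can beat every decoder on clustered supports by a factor approaching two (Theorem~\ref{thm:diversity}).

\item \textbf{A sunflower lemma for superposition.} Our decoders may have more parameters than the feature matrix, so a union bound over decoders is of no use. We prove instead that any sufficiently likely set of inputs shares a small core of features, and that the remaining features are as hard to capture as Gaussian noise (Lemma~\ref{lem:sunflower}).
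\end{itemize}

\paragraph{Related work.}
The architecture, the flatness factor and the clustered control are due to \citet{ms}, whose guarantees extend those of combinatorial compressed sensing \citep{berinde,jafarpour}. For signals with no structure, rate--distortion bounds on sparse approximation are well known \citep{fletcher,jeong,sparc,mulayoff}, and our featureless phase has their familiar value of $2\log(n/k)$ per active column. \citet{korznikov} observed experimentally that SAEs can reconstruct well while recovering few features. For dense decoders, \citet{mencattini} show that co-occurrence makes polysemantic latents optimal, in a model with orthogonal features and atoms restricted to sums of features. \citet{dorrell} and \citet{peng} also study what optimality implies about dense dictionaries. Here the columns are masked, their form is a conclusion, and interference between features contributes at leading order. We know of no earlier sharp result on this optimum. The extraction of a core comes from the sunflower literature \citep{er,alwz}. Exponents of the same algebraic shape as ours appear in sparse mixture detection \citep{dj}.

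\section{Background}
\label{sec:background}

A \emph{mask} $\bM$ is a list of supports $\Gamma_1,\dots,\Gamma_n\subseteq[m]$ of size $d$. It is \emph{random} if they are independent and uniform. A \emph{decoder} on $\bM$ is a matrix $\bW\in\R^{m\times n}$ whose $i$th column $\bw_i$ is a unit vector supported on $\Gamma_i$. Its flatness factor is $\beta(\bW)=\sqrt d\,\max_i\|\bw_i\|_\infty$. An \emph{encoder} is any measurable map from activations $\bh$ to $k$-sparse vectors $\bx\in\R^n$. The \emph{tied TopK encoder} keeps the $k$ largest entries of $\bW^\top\bh$. We set all biases to zero. Unmarked norms are Euclidean, and logarithms are natural.

\subsection{Activations in superposition}

Let $\bA\in\R^{m\times N}$ have independent standard Gaussian entries and columns $\ba_1,\dots,\ba_N$, independent of the mask. An activation is
\[
\bh=\bA\bz,\qquad \bz\sim\mu,
\]
where the law $\mu$ of the feature values does not depend on $\bA$ or $\bM$. The decoder and encoder may depend arbitrarily on $\bA$, $\bM$ and $\mu$. We measure fidelity by the \emph{explained energy}
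\[
\En(\bW,\bx)=\E_{\bz}\bigl[\|\bh\|^2-\|\bh-\bW\bx\|^2\bigr],
\qquad
\En(\bW)=\sup_{\bx}\En(\bW,\bx)=\E_{\bz}\max_{|S|\le k}\|\bP_S\bh\|^2,
\]
where $\bP_S$ projects onto the span of the columns in $S$. Thus $\En(\bW)$ bounds the performance of every inference method, including orthogonal matching pursuit. We normalise $\|\bz\|=1$, so that $\E\|\bh\|^2=m$.

For $J\subseteq[N]$, let $\bz_J$ be $\bz$ with its entries outside $J$ set to zero. The \emph{surprisal} of $J$ is
\[
I(J)=-\log\mu(J\subseteq\supp\bz).
\]

\subsection{The asymptotic regime}

All limits are taken as $n\to\infty$, and we write $\ell=\log n$. Every result below assumes:
\begin{itemize}
\item[(A1)] $k\to\infty$, $\;k=O(s)$, $\;\log s=o(\ell)$, $\;\log N=O(\ell)$, $\;d=\Theta(s\ell)$ and $d=o(m)$.
\item[(A2)] Every $\bz$ satisfies $\|\bz\|_0\le s$, $\|\bz\|=1$ and $\|\bz\|_\infty=O(s^{-1/2})$.
\item[(A3)] There is a constant $\gamma>0$ with $I(J)\ge(\gamma|J|-1)\ell$ for every $J$.
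\end{itemize}
The scale $d=\Theta(s\ell)$ is the one at which stored features and chance alignment compete. Assumption (A3) says that large sets of features rarely fire together. It permits unequal frequencies, and it permits nesting and perfect correlation within groups of bounded size. ``With high probability'' means with probability $1-o(1)$ over $\bA$ and $\bM$.

\section{The Storage--Fidelity Law}
\label{sec:law}

For a budget of $\lambda$ nats, define
\begin{equation}
\label{eq:Phi}
\Phi(\lambda;\bz)=\max_{\substack{J\subseteq\supp\bz\\ I(J)\le\lambda}}
\Bigl(\sqrt d\,\|\bz_J\|+\sqrt{2(\lambda-I(J))}\Bigr)^2,
\qquad
\Phi(\lambda)=\E_{\bz}\Phi(\lambda;\bz).
\end{equation}
A column that stores the features in $J$ collects the first term whenever they are active. Waiting for them costs $I(J)$ nats. The second term is the largest of $e^{\lambda-I(J)}$ independent standard Gaussians, which is what the remaining budget buys by chance.

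We first consider $kd=o(m)$, where a random mask is a lossless expander. Fix any sequence $\beta_*\to\infty$ with
\[
\beta_*^4=o\bigl(\min\{s,\ \log(m/(kd))\}\bigr),
\]
and call a decoder \emph{flat} if $\beta(\bW)\le\beta_*$. This class includes every decoder of bounded flatness.

\begin{theorem}[Optimal explained energy]
\label{thm:law}
Assume (A1)--(A3) and $kd=o(m)$, and let $\bM$ be random. For every fixed $\delta\in(0,1)$, the following hold with high probability.
\begin{itemize}
\item[(i)] Every flat decoder satisfies $\En(\bW)\le k\,\Phi((1+\delta)\ell)$.
\item[(ii)] Some flat decoder, with its tied TopK encoder, satisfies $\En(\bW,\bx)\ge k\,\Phi((1-\delta)\ell)$.
\item[(iii)] If $\log(m/d)/\log s\to\infty$, then (i) holds for every decoder on $\bM$.
\end{itemize}
\end{theorem}

The two bounds differ only by an arbitrarily small relative change in the budget. Some such allowance is needed because $\Phi$ can jump when a new set $J$ becomes affordable. Part (iii) allows ill-conditioned decoders and unbounded coefficients. Its conditions on the dimensions hold, for example, when $N=m^2$, $n=m^3$, $k=s=\lceil\log m\rceil$ and $d=\Theta(\log^2m)$.

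The upper bound extends to all masks as long as the active columns do not cancel on average. Within this class of autoencoders, no fixed mask can improve on the random masks of Theorem~\ref{thm:law}.

\begin{proposition}[Arbitrary masks]
\label{prop:any}
Assume (A1)--(A3), and let $\bM$ be any mask independent of $\bA$. Fix $\delta\in(0,1)$ and a sequence $\eta\to0$. With high probability, every decoder and encoder with $\E_{\bz}\|\bW\bx\|^2\ge(1-\eta)\E_{\bz}\|\bx\|^2$ satisfy $\En(\bW,\bx)\le k\,\Phi((1+\delta)\ell)$.
\end{proposition}

Both results are proved in Appendices~\ref{app:column} and~\ref{app:law}.

\section{Consequences for Uniform Features}
\label{sec:uniform}

In the \emph{uniform model}, $\bz$ equals $s^{-1/2}$ on a uniformly random set of $s$ features and is zero elsewhere. Put $L=\log(N/s)$, assume (A1), and suppose that
\[
\frac{\ell}{L}\to t\in(0,\infty),\qquad \frac{d}{sL}\to c\in(0,\infty).
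\]
So $t$ measures the width and $c$ measures the storage per column. For $|J|\le s$ we have
\[
|J|L\le I(J)\le|J|\log N=(1+o(1))|J|L.
\]
Hence (A2) and (A3) hold, and \eqref{eq:Phi} leads to the function
\[
\varphi(c,t)=\max_{j\in\mathbb Z,\ 0\le j\le t}\Bigl(\sqrt{jc}+\sqrt{2(t-j)}\Bigr)^2 .
\]
Comparing consecutive terms shows that $j$ beats $j-1$ exactly when $c$ exceeds
\[
c_j=2\left(\frac{\sqrt{t-j+1}-\sqrt{t-j}}{\sqrt j-\sqrt{j-1}}\right)^2,\qquad 1\le j\le t .
\]
These thresholds increase with $j$. Away from them, the unique maximiser is $j_*=\#\{j:c_j<c\}$.

\subsection{The column degree decides how many features a latent stores}

For $\bv\in\R^m$, let $\cos_i(\bv)=|\langle\bw_i,\bv\rangle|/\|\bv_{\Gamma_i}\|$ be its absolute cosine with column $i$ on that column's support.

\begin{theorem}[Phase diagram]
\label{thm:phases}
Consider the uniform model with $kd=o(m)$ and a random mask. Suppose that $t$ is not an integer, or that $(n,k)=(N,s)$.
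\begin{itemize}
\item[(i)] With high probability, the maximum of $\En(\bW)$ over flat decoders is $(1+o(1))\,kL\,\varphi(c,t)$, and a tied TopK encoder attains this value. If $\log(m/d)/\log s\to\infty$, it is also the maximum over all decoders.
\item[(ii)] Suppose that $c$ is not a threshold. For every $\alpha\in(0,1)$ there is $\alpha'>0$ such that the following holds with high probability. Every flat decoder and encoder with $\En(\bW,\bx)\ge(1-\alpha')kL\varphi(c,t)$ have, on average over $\bz$, at least $(1-\alpha)k$ active latents $i$ for which some $J\subseteq\supp\bz$ of size $j_*$ satisfies
\[
\cos_i(\ba_f)\le\alpha\ \text{ for all } f\in\supp\bz\setminus J,
\qquad
\cos_i\Bigl(\sum_{f\in J}\ba_f\Bigr)\ge1-\alpha\ \text{ if } j_*\ge1 .
\]
\end{itemize}
\end{theorem}

When the SAE has the true width and sparsity, $(n,k)=(N,s)$, part (i) reads
\begin{equation}
\label{eq:matched}
\max_{\bW\ \mathrm{flat}}\En(\bW)=(1+o(1))\max\{d,\ 2k\log(n/k)\}.
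\end{equation}
Below $d=2k\log(n/k)$, additional storage buys nothing at leading order. The proof shows that the binary mask itself, scaled by $d^{-1/2}$, is then optimal. Part (ii) adds that a flat decoder whose active latents match active features is strictly suboptimal there. Above the threshold, almost all active latents must match single features. For $t>2$, raising $c$ past $c_2$ forces them to match sums of features, although the uniform model favours no pair over another.

Every flat decoder in this regime satisfies the identifiability condition of \citet{ms}; see Appendix~\ref{app:overlap}. Uniqueness of codes therefore holds in all phases, including the one in which no features are learned.

\subsection{Random supports beat clustered supports at equal storage}

A mask is \emph{clustered} if each support is one of at most $m/d$ fixed disjoint blocks of $d$ rows. The next theorem allows all decoders and all encoders. It also allows $kd\gg m$, since $m/d$ may grow arbitrarily slowly.

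\begin{theorem}[Support diversity]
\label{thm:diversity}
Consider the uniform model, with expectations taken over $\bA$ and $\bM$.
\begin{itemize}
\item[(i)] If $\bM$ is random and $t$ is not an integer, then $\E\sup_{\bW}\En(\bW)\ge(1-o(1))\,kL\,\varphi(c,t)$.
\item[(ii)] If $\bM$ is clustered and $m/d=n^{o(1)}$, then $\E\sup_{\bW}\En(\bW)\le(1+o(1))\,kL\,t\max\{c,2\}$.
\end{itemize}
In particular, if $m/d=n^{o(1)}$, $c=2$ and $t>1$ is not an integer, the random mask is better by a factor of at least $1+2\sqrt{t-1}/t-o(1)$. This approaches $2$ as $t\to2$.
\end{theorem}

The reason is that copies of one feature on different supports see nearly independent interference. The encoder can pick a copy on which the interference helps, so a single column collects both terms of \eqref{eq:Phi}. Copies on a common block are identical, and a clustered decoder has to trade one source of energy against the other. Theorems~\ref{thm:phases} and~\ref{thm:diversity} are proved in Appendix~\ref{app:uniform}.

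\section{Conclusion}

For Gaussian features under (A1)--(A3), we determined the leading-order storage--fidelity frontier of flat Expander SAEs with $kd=o(m)$. For uniform features, we also identified what near-optimal latents store and proved that support diversity can improve reconstruction. A decoder can have unique codes and optimal fidelity while storing no features, and \eqref{eq:matched} gives the degree at which this stops being possible when $(n,k)=(N,s)$.

These are statements about population optima without biases, in a regime where the explained fraction of variance is $O(d/m)=o(1)$. They do not describe gradient descent, and real activations are anisotropic. The threshold $2k\log(n/k)$ lies between about $530$ and $710$ for the $k=64$ experiments of \citet{ms}, above every sparse degree tested there, but those experiments are outside our assumptions. Open problems include the exact frontier at a constant explained fraction, an upper bound for unrestricted decoders on random masks with $kd\gg m$, and supports learned from data.

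\appendix

\section{How much a single support can capture}
\label{app:column}

This appendix bounds the projection of $\bh$ onto a subspace that lives on one support, uniformly over the subspace. We condition on the mask. For a subspace $V\subseteq\R^{\Gamma_i}\subseteq\R^m$, we write $\bP_V$ for the orthogonal projection. All error terms are uniform in $\bz$ and in the decoder, and $n$ is sufficiently large. We use Gaussian concentration in the following form: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.

By (A3), every $J$ with $I(J)\le2\ell$ has size at most $j_0:=\lceil3/\gamma\rceil$. For fixed $0<a<b\le2$, it follows from (A1), (A2) and the concavity of the square root that
\begin{equation}
\label{eq:slack}
2a\ell\le\Phi(a\ell;\bz)=O(\ell),
\qquad
\sqrt{\Phi(b\ell;\bz)}\ge\sqrt{\Phi(a\ell;\bz)}+\bigl(\sqrt{2b}-\sqrt{2a}\bigr)\sqrt\ell .
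\end{equation}
An error of $o(\ell)$ per column can therefore be absorbed by adjusting $\delta$. Note also that $kd=n^{o(1)}$.

\subsection{Small sets of features are well conditioned}

\begin{lemma}[Conditioning]
\label{lem:cond}
With probability $1-O(1/n)$, for every $i$ and every $J$ with $1\le|J|\le s$, all singular values of the submatrix $\bA_{\Gamma_i,J}$ equal $\sqrt d+O(\sqrt{|J|\ell})$.
\end{lemma}

\begin{proof}
The singular values of a $d\times j$ standard Gaussian matrix with $j\le d$ lie within $\sqrt j+y$ of $\sqrt d$, except with probability $2e^{-y^2/2}$ \citep{ds}. Take $y^2=2j(\log N+2\ell+1)$, and sum over $j$ and the at most $nN^j$ pairs $(i,J)$.
\end{proof}

On this event $\|(\bA\bz_J)_{\Gamma_i}\|=O(\sqrt d\,\|\bz_J\|)$ for all $J$, and this norm is $(1+o(1))\sqrt d\,\|\bz_J\|$ when $|J|$ is bounded. In particular, for every $\bz$, every decoder and every $|S|\le k$,
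\begin{equation}
\label{eq:crude}
\|\bh_{\Gamma_i}\|^2=O(d),\qquad \|\bP_S\bh\|^2\le\sum_{i\in S}\|\bh_{\Gamma_i}\|^2=O(kd).
\end{equation}
So a set of inputs of measure $n^{-\Omega(1)}$ contributes $o(1)$ to the explained energy.

\subsection{Outside a small core, features behave like noise}

The next lemma is the main tool. Both the set of inputs and the subspace in it may depend on $\bA$. Put $Q=d^2$ and $\tau=\log(sQ^2)$, so that $\tau=o(\ell)$.

\begin{lemma}[Sunflower lemma for superposition]
\label{lem:sunflower}
With probability $1-O(1/n)$, the following holds for every $0\le\Lambda\le d^{3/2}$ and every measurable set $\cT$ with $\mu(\cT)\ge e^{-\Lambda}$. There is a set $J\subseteq[N]$ such that:
\begin{itemize}
\item[(a)] $u:=\Lambda+\tau|J|-I(J)\ge0$ and $|J|=O(1+\Lambda/\ell)$. Moreover, $J$ contains every feature that is active on all of $\cT$.
\item[(b)] For every $i$ and every subspace $V\subseteq\R^{\Gamma_i}$, some $\bz\in\cT$ has $J\subseteq\supp\bz$ and
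\[
\|\bP_V\bA\bz_{J^c}\|\le\sqrt{2u}+2\sqrt{\dim V}+2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The good event.} Fix $i$, a set $J$ with $I(J)<\infty$, and integers $1\le r\le d$ and $0\le v\le Q$. Let $\mu_J$ be $\mu$ conditioned on $J\subseteq\supp\bz$. Call $(\bz^1,\dots,\bz^Q)$ a \emph{sunflower} if the sets $\supp\bz^a\setminus J$ are pairwise disjoint. For a fixed sunflower, the $d\times Q$ matrix $\Xi$ with columns $(\bA\bz^a_{J^c})_{\Gamma_i}$ has independent centred Gaussian entries of variance at most one. The function
\[
\|\Xi\|_{(r)}:=\max_{\dim V\le r}\|\bP_V\Xi\|_F
\]
is $1$-Lipschitz, and its mean is at most $\sqrt r\,\E\|\Xi\|_{\mathrm{op}}\le\sqrt r(\sqrt d+\sqrt Q)\le2\sqrt{rQ}$. Call the sunflower \emph{bad} if
\[
\|\Xi\|_{(r)}>2\sqrt{rQ}+\sqrt{2Q(v+1)} .
\]
This has probability at most $e^{-Q(v+1)}$ over $\bA$. By Fubini's theorem and Markov's inequality, except with probability $2e^{-Q}$,
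\begin{equation}
\label{eq:fewbad}
\mu_J^{\otimes Q}(\text{bad sunflowers})<\tfrac12e^{-Qv}.
\end{equation}
There are at most $n(N+1)^sd(Q+1)=e^{O(d)}$ choices of $(i,J,r,v)$. Since $Q=d^2$, we may assume \eqref{eq:fewbad} for all of them.

\emph{The core.} Write $\cT_J=\{\bz\in\cT:J\subseteq\supp\bz\}$. Start from $J=\emptyset$. As long as some $f\notin J$ has $\mu(\cT_{J\cup\{f\}})>e^{-\tau}\mu(\cT_J)$, add it to $J$. The process stops with $|J|\le s$, and by then it has added every feature that is active on all of $\cT$. Also
\[
e^{-I(J)}\ge\mu(\cT_J)\ge e^{-\Lambda-\tau|J|}.
\]
This gives $u\ge0$ and $\mu_J(\cT_J)\ge e^{-u}$. Together with (A3), it gives $(\gamma\ell-\tau)|J|\le\Lambda+\ell$, which proves (a).

\emph{The petals.} Let $r=\dim V$, which we may assume is positive, and let $v=\lceil u\rceil$. Then $v\le d^{3/2}+\tau s+1\le Q$. Draw $Q$ independent samples from $\mu_J$. All lie in $\cT_J$ with probability at least $e^{-Qv}$. Given this, they are still independent, and each $f\notin J$ is active in each of them with probability at most $e^{-\tau}$. They then fail to form a sunflower with probability at most $\binom Q2se^{-\tau}<\frac12$.

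By \eqref{eq:fewbad}, some sunflower inside $\cT_J$ is not bad. One of its $Q$ members satisfies
\[
\|\bP_V\bA\bz_{J^c}\|\le Q^{-1/2}\|\Xi\|_{(r)}\le2\sqrt r+\sqrt{2(u+2)},
\]
which proves (b).
\end{proof}

\subsection{Tail bounds that hold for every subspace}

We apply Lemma~\ref{lem:sunflower} to the set of inputs on which a desired bound fails.

\begin{lemma}[Uniform tails]
\label{lem:tails}
Fix $\delta\in(0,1)$ and a sequence $r_n=o(\ell)$. On the events of Lemmas~\ref{lem:cond} and~\ref{lem:sunflower}, the following hold for every $i$ and every subspace $V\subseteq\R^{\Gamma_i}$.
\begin{itemize}
\item[(a)] Let $\dim V\le r_n$ and $F\subseteq[N]$. For all $\bz$ outside a set of measure at most $2^{|F|}n^{-1-\delta/2}$, there is a set $J$ with $F\cap\supp\bz\subseteq J\subseteq\supp\bz$ such that
\[
I(J)\le(1+\delta)\ell,\qquad \|\bP_V\bA\bz_{J^c}\|\le\sqrt{2((1+\delta)\ell-I(J))}.
\]
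For such $\bz$ we have $\|\bP_V\bh\|^2\le\Phi((1+\delta)\ell;\bz)+o(\ell)$.
\item[(b)] There is a constant $C$ such that $\mu(\|\bP_V\bh\|^2>C\Lambda)\le e^{-\Lambda}$ whenever $\max\{\ell,\dim V\}\le\Lambda\le d^{3/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), split the inputs that admit no such $J$ into classes according to $F\cap\supp\bz$. Suppose that one class $\cT$ has measure at least $e^{-\Lambda}$, where $\Lambda=(1+\delta/2)\ell$. Its core $J$ has bounded size and contains the common value of $F\cap\supp\bz$. We have $0\le u=O(\ell)$ and
\[
(1+\delta)\ell-I(J)=u+\delta\ell/2-o(\ell).
\]
Hence $\sqrt{2u}+2\sqrt{r_n}+2\le\sqrt{2((1+\delta)\ell-I(J))}$. The input supplied by Lemma~\ref{lem:sunflower}(b) therefore admits this $J$, a contradiction. The last claim in (a) follows from the triangle inequality and $\|\bP_V\bA\bz_J\|\le(1+o(1))\sqrt d\,\|\bz_J\|$.

For (b), every set of measure at least $e^{-\Lambda}$ has a core with $|J|=O(\Lambda/\ell)$ and $u=O(\Lambda)$. It thus contains an input with
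\[
\|\bP_V\bh\|\le O\bigl(\sqrt{d|J|/s}\bigr)+O(\sqrt\Lambda)=O(\sqrt\Lambda).
\]
For large $C$, the set in (b) contains no such input.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:any}}

Expanding the square and then maximising over each coefficient gives
\begin{equation}
\label{eq:nocancel}
\En(\bW,\bx)\le\E_{\bz}\sum_{i\in\supp\bx}\bigl(2x_i\langle\bw_i,\bh\rangle-(1-\eta)x_i^2\bigr)
\le\frac1{1-\eta}\,\E_{\bz}\sum_{i\in\supp\bx}\langle\bw_i,\bh\rangle^2 .
\end{equation}
Apply Lemma~\ref{lem:tails}(a), with $F=\emptyset$, to the span of each of the $n$ columns. Outside a set of measure $n^{-\delta/2}$, every term of the last sum is at most $\Phi((1+\delta)\ell;\bz)+o(\ell)$. By \eqref{eq:crude},
\[
\En(\bW,\bx)\le k\Phi((1+\delta)\ell)+o(k\ell).
\]
Running this argument with $\delta/2$ and using \eqref{eq:slack} removes the error term. \qed

\section{Proof of Theorem~\ref{thm:law}}
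\label{app:law}

This appendix first shows that flat columns on a random mask cannot cancel, which gives (i). It then constructs the decoder in (ii), and finally handles arbitrary decoders to obtain (iii).

\subsection{Random supports have small overlaps}
\label{app:overlap}

\begin{lemma}[Overlaps]
\label{lem:overlap}
Let $\kappa\in\{1,k\}$ satisfy $\kappa d=o(m)$, and put $\theta=(\log(m/(\kappa d)))^{-1/2}$. With high probability, a random mask has $|\Gamma_i\cap\Gamma_{i'}|\le\theta d/\kappa$ for all $i\ne i'$.
\end{lemma}

\begin{proof}
Each overlap is hypergeometric with mean $d^2/m$. By the Chernoff bound, it exceeds $\theta d/\kappa$ with probability at most
\[
\Bigl(\frac{e\kappa d}{\theta m}\Bigr)^{\theta d/\kappa}=\exp\Bigl(-(1-o(1))\frac{d}{\kappa\theta}\Bigr).
\]
This is $n^{-\omega(1)}$, because $d/\kappa=\Omega(\ell)$ and $\theta\to0$. Sum over all pairs.
\end{proof}

Take $\kappa=k$. Distinct columns of any flat decoder then satisfy $|\langle\bw_i,\bw_{i'}\rangle|\le\beta_*^2\theta/k=o(1/k)$. By Gershgorin's theorem,
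\begin{equation}
\label{eq:rip}
\|\bW\bx\|^2=(1+o(1))\|\bx\|^2\qquad\text{for all flat $\bW$ and all $k$-sparse $\bx$.}
\end{equation}
Part (i) now follows from Proposition~\ref{prop:any}.

The same overlap bound shows that any $r\le2k$ supports cover at least $(1-\theta)dr$ rows. Since $2\beta_*^2\theta<1$, the identifiability condition of \citet{ms} holds for every flat decoder, as claimed in Section~\ref{sec:uniform}.

\subsection{Copies on different supports attain the bound}
\label{app:construct}

\paragraph{The decoder.}
Put $\lambda=(1-\delta)\ell$ and $B=\beta_*/2$. For each nonempty $J$ with $I(J)\le\lambda$, fix a $(1/s)$-net of the unit sphere of $\R^J$ with at most $(3s)^{j_0}$ points. Each net point $\bv$ defines a \emph{pattern} $\bg\in\R^m$, obtained by clipping the entries of $\bA\bv$ to $[-B,B]$. The set $J=\emptyset$ has the single pattern $\bg=\one$.

Independently of $\bA$ and $\bM$, assign to each pattern $k$ groups of
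\[
K_J=\bigl\lceil e^{(1-\delta/2)\ell-I(J)}\bigr\rceil
\]
columns each. The sum $\sum_{|J|\le j_0}e^{-I(J)}$ is the expected number of subsets of $\supp\bz$ of size at most $j_0$, so it is at most $(s+1)^{j_0}$. The number of columns used is therefore at most $2k(3s)^{j_0}(s+1)^{j_0}n^{1-\delta/2}\le n$. Give the remaining columns the pattern $\one$. For a column $i$ with pattern $\bg$, set
\[
\bw_i=\bg_{\Gamma_i}/\|\bg_{\Gamma_i}\|.
\]
The squared entries of a pattern are independent, lie in $[0,B^2]$ and have mean $1-o(1)$. Since $d/B^4=\omega(\ell)$, Hoeffding's inequality gives $\|\bg_{\Gamma_i}\|^2=(1+o(1))d$ for all columns, with probability $1-n^{-\omega(1)}$. The decoder is then flat.

\paragraph{Each group contains a large pre-activation.}
Fix $\bz$ and a set $J\subseteq\supp\bz$ with $I(J)\le\lambda$. If $J\neq\emptyset$, take the pattern whose net point $\bv$ is closest to $\bz_J/\|\bz_J\|$. Clipping preserves signs and reduces magnitudes, so $\langle\bw_i,\bA\bv\rangle\ge\|\bg_{\Gamma_i}\|$ for every column of this pattern. By Lemma~\ref{lem:cond},
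\begin{equation}
\label{eq:signal}
\langle\bw_i,\bA\bz_J\rangle\ge(1-o(1))\sqrt d\,\|\bz_J\| .
\end{equation}
If $J=\emptyset$, take the pattern $\one$, for which \eqref{eq:signal} is trivial.

Now condition on $\bM$ and on the columns of $\bA$ in $J$. This determines the decoder columns of the pattern. The variables $\xi_i=\langle\bw_i,\bA\bz_{J^c}\rangle$ for these columns are jointly Gaussian and centred, with variance $1-\|\bz_J\|^2=1-o(1)$. When the norm and overlap bounds hold for these columns, their pairwise correlations are $O(B^2\theta)=o(1)$.

The Sudakov--Fernique inequality says that a centred Gaussian process with larger increments has a larger expected maximum \citep{vershynin}. Comparison with independent variables shows that the maximum of $\xi_i$ over one group has mean at least $(1-o(1))\sqrt{2\log K_J}$. It falls more than $y$ below its mean with probability at most $e^{-y^2/2}$. Choose $y$ with $\log k=o(y^2)$ and $y^2=o(\ell)$, and sum over the $k$ groups. With probability $1-o(1)$, each group contains a column with
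\begin{equation}
\label{eq:winner}
\langle\bw_i,\bh\rangle\ge\sqrt d\,\|\bz_J\|+\sqrt{2((1-\delta/2)\ell-I(J))}-o(\sqrt\ell).
\end{equation}

\paragraph{The TopK encoder.}
Let $J$ attain the maximum in $\Phi(\lambda;\bz)$. As in \eqref{eq:slack}, the right side of \eqref{eq:winner} is at least $\sqrt{\Phi(\lambda;\bz)}+\Omega(\sqrt\ell)$. The failure probability is uniform in $\bz$. By Markov's inequality, with high probability the TopK code satisfies
\[
\|\bx\|^2\ge k\Phi(\lambda;\bz)+\Omega(k\ell)
\]
on a set of inputs of measure $1-o(1)$. On every input, $\langle\bh,\bW\bx\rangle=\|\bx\|^2$, so \eqref{eq:rip} gives
\begin{equation}
\label{eq:topk}
\|\bh\|^2-\|\bh-\bW\bx\|^2=2\|\bx\|^2-\|\bW\bx\|^2\ge(1-o(1))\|\bx\|^2 .
\end{equation}
Averaging over $\bz$ and using $\Phi(\lambda;\bz)=O(\ell)$ proves (ii).

\subsection{Strong expansion removes the need for flatness}

For arbitrary decoders, we let the encoder reconstruct every collision row for free. Expansion ensures that this adds only $n^{o(1)}$ options to a typical active column.

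\paragraph{Expansion.}
Put $D=\min\{s,\sqrt{\log(m/d)/\log s}\}$, so that $D\to\infty$, and let $\varepsilon=1/(Ds\log s)$. Reveal the entries of $r\le k$ supports one at a time. Each entry repeats an earlier row with conditional probability at most $2kd/m$. The probability of at least $\varepsilon dr$ repeats is thus at most
\[
\Bigl(\frac{2ekd}{\varepsilon m}\Bigr)^{\varepsilon dr}=e^{-\Omega(D\ell r)}.
\]
Here we used $\varepsilon d=\Theta(\ell/(D\log s))$ and $\log(\varepsilon m/(2ekd))\ge(1-o(1))D^2\log s$. Summing over the at most $n^r$ sets and over $r$, we may assume that any $r\le k$ supports cover at least $(1-\varepsilon)dr$ rows.

\paragraph{Decoupling the columns.}
Fix any decoder. For $R\subseteq\Gamma_i$, let $V(i,R)=\operatorname{span}(\bw_i)+\R^R$. Given $|S|\le k$, let $R_*$ be the set of rows that lie in at least two of its supports, and let $R_i=R_*\cap\Gamma_i$. Let $\bw_i'$ be $\bw_i$ with its entries in $R_*$ set to zero.

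The vectors $\bw_i'$, $i\in S$, have disjoint supports. The span of the columns in $S$ lies in the orthogonal sum of $\R^{R_*}$ and the spaces $\operatorname{span}(\bw_i')$. Also, $V(i,R_i)$ is the orthogonal sum of $\R^{R_i}$ and $\operatorname{span}(\bw_i')$. Hence
\begin{equation}
\label{eq:decouple}
\|\bP_S\bh\|^2\le\sum_{i\in S}\|\bP_{V(i,R_i)}\bh\|^2 .
\end{equation}

A row in $p\ge2$ supports accounts for $p-1\ge p/2$ repeats, so $\sum_{i\in S}|R_i|\le2\varepsilon dk$. Let $H(q)=q\log(ed/q)$, with $H(0)=0$. This function is increasing and concave on $[0,d]$, and it satisfies $H(q)\ge q$ and $\binom dq\le e^{H(q)}$. By Jensen's inequality,
\begin{equation}
\label{eq:entropy}
\sum_{i\in S}H(|R_i|)\le kH(2\varepsilon d)=O(k\ell/D).
\end{equation}
Call $(i,R)$ \emph{light} if $H(|R|)\le\ell/\sqrt D$. By \eqref{eq:entropy}, all but $O(k/\sqrt D)$ of the pairs $(i,R_i)$ are light.

\paragraph{Summing the contributions.}
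There are $n^{1+o(1)}$ light pairs in total, and their subspaces have dimension at most $1+\ell/\sqrt D=o(\ell)$. Apply Lemma~\ref{lem:tails}(a) to each of them, with $F=\emptyset$. Apply Lemma~\ref{lem:tails}(b) to every pair $(i,R)$, with $\Lambda=2\ell+H(|R|)$. The exceptional sets have total measure at most $n^{-\delta/2+o(1)}+(d+1)/n$. Outside them, \eqref{eq:decouple} and \eqref{eq:entropy} give, for every $S$,
\[
\|\bP_S\bh\|^2\le k\Phi((1+\delta)\ell;\bz)+o(k\ell)+C\!\!\sum_{i\in S\text{ not light}}\!\!\bigl(2\ell+H(|R_i|)\bigr)
=k\Phi((1+\delta)\ell;\bz)+o(k\ell).
\]
Part (iii) follows from \eqref{eq:crude} and \eqref{eq:slack}, as in the proof of Proposition~\ref{prop:any}. \qed

\section{Proofs for uniform features}
\label{app:uniform}

This appendix proves the results of Section~\ref{sec:uniform}. We write $\varphi=\varphi(c,t)$.

\subsection{Proof of Theorem~\ref{thm:phases}}

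\paragraph{The value.}
We have $I(J)=(1+o(1))|J|L$ and $d\|\bz_J\|^2=(c+o(1))|J|L$ for $J\subseteq\supp\bz$. For small $\delta$ there is no integer in $(t,(1+\delta)t]$, so
\[
\Phi((1+\delta)\ell)/L\le\varphi+O(\sqrt\delta)+o(1).
\]
If $t$ is not an integer, then likewise $\Phi((1-\delta)\ell)/L\ge\varphi-O(\sqrt\delta)-o(1)$. Theorem~\ref{thm:law} gives (i) on letting $\delta\to0$.

If $(n,k)=(N,s)$, then $t=1$ and $\varphi=\max\{c,2\}$, and only the lower bound remains. The argument of Appendix~\ref{app:construct} with $J=\emptyset$ uses only columns with the pattern $\one$. It shows that the scaled binary mask explains $(2-o(1))k\ell$ under TopK.

To obtain the value $c$, give column $f$ the pattern formed by clipping $\ba_f$. This decoder is flat with high probability, as before. For fixed $\bz$, each of the $s$ variables $\langle\bw_f,\bA\bz_{\{f\}^c}\rangle$ with $f$ active is a centred Gaussian of variance at most one. With high probability they are all $O(\sqrt{\log s})=o(\sqrt\ell)$ in magnitude. By \eqref{eq:signal}, there are then $s=k$ pre-activations of size at least $(1-o(1))\sqrt{d/s}$. Markov's inequality and \eqref{eq:topk} give energy at least $(1-o(1))d=(c-o(1))kL$.

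\paragraph{The latents.}
Let $F_i=\{f:\cos_i(\ba_f)>\alpha\}$. Then $|F_i|\le2/\alpha^2$. Otherwise, a subset $J\subseteq F_i$ of size $\lfloor2/\alpha^2\rfloor+1$ would have $\sum_{f\in J}\langle\bw_i,\ba_f\rangle^2\ge(2-o(1))d$, contrary to Lemma~\ref{lem:cond}.

Apply Lemma~\ref{lem:tails}(a) to each column, with $F=F_i$ and a small $\delta$. Outside a set of measure $O(n^{-\delta/2})$, each $i$ has a set $J_i$ with $F_i\cap\supp\bz\subseteq J_i\subseteq\supp\bz$, with $|J_i|\le t$, and with
\[
\frac{|\langle\bw_i,\bh\rangle|}{\sqrt L}\le\cos_i(\bA\bz_{J_i})\sqrt{c|J_i|}+\sqrt{2(t-|J_i|)}+\sqrt{2\delta t}+o(1).
\]
The first term is read as zero if $J_i=\emptyset$. Call $i$ \emph{good} if $|J_i|=j_*$ and, when $j_*\ge1$, the cosine is at least $1-\alpha$. On the exceptional set, no $i$ is called good. A good latent has the properties in (ii).

Since $j_*$ is the unique maximiser, there is a gap $\Delta=\Delta(\alpha,c,t)\in(0,\varphi]$ with the following property. Outside the exceptional set, $\langle\bw_i,\bh\rangle^2/L$ is at most $\varphi+O(\sqrt\delta)$ for good $i$, and at most $\varphi-\Delta+O(\sqrt\delta)$ for all other $i$. Let $G$ be the expected number of good active latents. By \eqref{eq:rip}, \eqref{eq:nocancel} and \eqref{eq:crude},
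\[
(1-\alpha')k\varphi\le k\varphi-\Delta(k-G)+O(\sqrt\delta)k+o(k).
\]
Taking $\delta$ and $\alpha'$ small enough gives $G\ge(1-\alpha)k$. \qed

\subsection{Proof of Theorem~\ref{thm:diversity}(i)}

We no longer assume $kd=o(m)$, so \eqref{eq:rip} may fail. We replace it by spreading the active columns over different features.

\paragraph{Choosing the columns.}
Let $j<t$ attain the maximum in $\varphi$, and suppose first that $j\ge1$. Fix a small $\delta$ with $j<(1-\delta)t$. Use the construction of Appendix~\ref{app:construct}, keeping one pattern $\bg_J$ for each $j$-set $J$, namely the clipped vector $j^{-1/2}\sum_{f\in J}\ba_f$. Choose the clipping level $B\to\infty$ so that $B^4=o(\min\{s,\log(m/d)\})$. The proof of \eqref{eq:winner} is unchanged if we use Lemma~\ref{lem:overlap} with $\kappa=1$.

Fix $\bz$, and draw independent uniform $j$-subsets $J_1,\dots,J_k$ of its support. In the $a$th group of the pattern $\bg_{J_a}$, select the column $i_a$ with the largest pre-activation. Put
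\[
\by_a=d^{-1/2}(\bg_{J_a})_{\Gamma_{i_a}},\qquad \by=\sum_{a=1}^k\by_a,\qquad \psi=\sqrt L\bigl(\sqrt\varphi-2\sqrt{\delta t}\bigr).
\]
The union bound behind \eqref{eq:winner} also applies to these $k$ groups. So the event $\mathcal G=\{\langle\by,\bh\rangle\ge k\psi\}$ has probability $1-o(1)$. The norm bound on patterns gives $\E\|\by_a\|^2\le1+o(1)$.

\paragraph{The cross terms are negligible.}
Given $\bA$, the vectors $\by_a$ are independent and identically distributed, since they use different columns of the mask. Their mean is
\[
\bb=d^{-1/2}\,\E_J[\bg_J\odot\boldsymbol\pi_J].
\]
Here $\odot$ is the entrywise product, and $\boldsymbol\pi_J\in[0,1]^m$ is the expected indicator vector of the selected support, given $\bA$ and $J$.

Let $p=d/m$. The Kearns--Saul inequality \citep{bk} states that a Bernoulli variable $X$ of mean $p<1/2$ satisfies
\[
\E e^{y(X-p)}\le e^{\sigma^2y^2/2}\quad\text{for all real } y,\qquad \sigma^2=\frac{1-2p}{2\log((1-p)/p)}.
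\]
The entries of $\one_{\Gamma_i}$ are negatively associated \citep{jp}. So the same bound on the moment generating function holds for $\langle\bv,\one_{\Gamma_i}-p\one\rangle$, whenever $\bv$ is a unit vector whose entries all have the same sign. For such $\bv$,
\[
\langle\bv,\boldsymbol\pi_J-p\one\rangle\le\E\max_{i\le n}\langle\bv,\one_{\Gamma_i}-p\one\rangle\le\sigma\sqrt{2\ell}.
\]
Treating the positive and negative entries of $\boldsymbol\pi_J-p\one$ separately, we obtain $\|\boldsymbol\pi_J-p\one\|^2=O(\ell/\log(m/d))$.

Patterns of disjoint sets are independent and centred, and two independent $j$-subsets of $\supp\bz$ meet with probability at most $j^2/s$. Hence $\E_{\bA}\|\E_J\bg_J\|^2\le mj^2/s$, and
\[
\E\|\bb\|^2\le\frac{2p^2}{d}\cdot\frac{mj^2}{s}+O\Bigl(\frac{B^2\ell}{d\log(m/d)}\Bigr)=o(1/s).
\]
Since $k=O(s)$, we conclude that $\E\|\by\|^2\le(1+o(1))k+k^2\E\|\bb\|^2=(1+o(1))k$.

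\paragraph{The energy.}
The vector $\psi\by$ lies in the span of the columns in $S=\{i_1,\dots,i_k\}$. Therefore
\[
\|\bP_S\bh\|^2\ge\max\bigl\{0,\ 2\psi\langle\by,\bh\rangle-\psi^2\|\by\|^2\bigr\}\ge2k\psi^2\,1_{\mathcal G}-\psi^2\|\by\|^2 .
\]
The right side has expectation at least $(1-o(1))k\psi^2$. Average over $\bz$ and let $\delta\to0$.

If $j=0$, give each of $k$ groups of $K_\emptyset$ columns its own independent uniform sign vector as a pattern. The same proof applies, with this vector in place of $\bg_{J_a}$ and with $\E_J\bg_J$ replaced by zero. \qed

\subsection{Proof of Theorem~\ref{thm:diversity}(ii)}

With only $n^{o(1)}$ blocks, a typical input has no block on which interference is unusually helpful. We show that this removes the cross term from \eqref{eq:Phi}.

\paragraph{Most inputs are regular.}
Fix $\delta\in(0,1)$. For a block $\Gamma$ and a set $J$, let $U(\Gamma,J)$ be the span of $\sum_{f\in J}(\ba_f)_\Gamma$. Call $\bz$ \emph{regular} if
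\[
\|\bP_{U(\Gamma,J)}\bh\|^2\le(1+\delta)|J|d/s\qquad\text{for all blocks $\Gamma$ and all } J\subseteq\supp\bz .
\]
For fixed $\bz$, $\Gamma$ and nonempty $J$, the norm on the left equals $|\sqrt{|J|/s}\,\chi+\zeta|$. Here $\chi$ is the length of a standard Gaussian vector in $\R^d$, and $\zeta$ is a centred Gaussian of variance at most one. The inequality therefore fails with probability $e^{-\Omega(|J|d/s)}=n^{-\Omega(|J|)}$. There are $n^{o(1)}$ blocks, and at most $s^j=n^{o(j)}$ subsets of each size $j$. Hence $\E_{\bA}\,\mu(\text{not regular})=n^{-\Omega(1)}$.

\paragraph{One block.}
Work on the events of Lemmas~\ref{lem:cond} and~\ref{lem:sunflower}. Let $V$ be spanned by $r$ columns on a block $\Gamma$, where $1\le r\le k$, and put $\Lambda=(1+\delta)r\ell=O(d)$. We claim that
\[
\cT=\bigl\{\bz\text{ regular}:\ \|\bP_V\bh\|^2>(1+2\delta)\max\{c,2\}\Lambda\bigr\}
\]
has measure less than $e^{-\Lambda}$. Otherwise Lemma~\ref{lem:sunflower} gives a core $J$ with $|J|=O(r)$ and
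\[
0\le u\le\Lambda-|J|L+o(\Lambda).
\]
Let $U=U(\Gamma,J)$, and let $V'\subseteq\R^\Gamma$ be the projection of $V$ onto $U^\perp$. Then $V\subseteq U\oplus V'$, and $\bP_{V'}\bA\bz_J=0$ whenever $J\subseteq\supp\bz$. Applying Lemma~\ref{lem:sunflower}(b) to $V'$ gives an input $\bz\in\cT$ with
\begin{align*}
\|\bP_V\bh\|^2&\le\|\bP_U\bh\|^2+\|\bP_{V'}\bA\bz_{J^c}\|^2\\
&\le(1+\delta)c|J|L+2(\Lambda-|J|L)+o(\Lambda)\\
&\le(1+\delta)\max\{c,2\}\Lambda+o(\Lambda).
\end{align*}
The last step uses $|J|L\le\Lambda+o(\Lambda)$. This contradicts the definition of $\cT$ and proves the claim.

\paragraph{All blocks.}
Fix any decoder. It has at most $n^r$ sets of $r$ columns, so the corresponding sets $\cT$ have total measure at most $\sum_{r\ge1}n^{-\delta r}=O(n^{-\delta})$. Distinct blocks are orthogonal. Every regular input outside these sets therefore satisfies
\[
\max_{|S|\le k}\|\bP_S\bh\|^2\le(1+2\delta)(1+\delta)\max\{c,2\}\,k\ell .
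\]
By \eqref{eq:crude}, the remaining inputs contribute $O(kd)\bigl(n^{-\delta}+\mu(\text{not regular})\bigr)$. This bound does not depend on the decoder and has expectation $o(1)$.

Finally, the events of the two lemmas fail with probability $O(1/n)$. In that case we use $\En(\bW)\le\E_{\bz}\|\bh\|^2$. By the Cauchy--Schwarz inequality the contribution is $O(m/\sqrt n)=o(1)$, since $m=n^{o(1)}$. Substituting $\ell=(t+o(1))L$ and letting $\delta\to0$ proves (ii).

For the last sentence of the theorem, take $j=1$ in the definition of $\varphi$. This gives $\varphi(2,t)\ge2t+4\sqrt{t-1}$, whereas $t\max\{c,2\}=2t$. \qed

\end{document}
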